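# Link addition for invariant multi-consensus with freely chosen clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gambuzza and Frasca obtain multi-consensus by adding links until a prescribed partition of the agents is externally equitable. We ask how many links can be saved if only the cluster size $n$ is prescribed, and the designer assigns the $N$ agents to clusters. Let $N$ be large, let $n$ divide $N$ with $2\le n\le N/2$, and put $\Delta=1+\log^*N-\log^*n$. We prove that the worst digraph needs $N^2(\sqrt{\log n/n}+1/\sqrt\Delta)$ added links, up to constants and a factor $\log(2\Delta)$. Hence $o(N^2)$ links suffice for every digraph if and only if both $n$ and $\Delta$ tend to infinity. In particular, the worst case is quadratic whenever $n$ exceeds a fixed iterate of $\log N$. If links may also be removed, $o(N^2)$ changes suffice as soon as $n$ and $N/n$ tend to infinity.

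## I. Introduction

Consensus protocols drive interacting agents to a common value [2]. When a team has several tasks, agreement is wanted only within groups. This regime is called multi-consensus.

Gambuzza and Frasca [1] enforce it through a control layer that turns the desired partition into an external equitable partition (EEP). They find the smallest such layer, first when links can only be added and then when they can also be removed. The layer may contain almost all $N^2$ possible links. Identical agents, however, can often be assigned to tasks freely, and a good assignment might need far fewer links. We determine how far this freedom can improve their design.

### A. Literature review

The role of EEPs in multi-consensus and cluster synchronization is analyzed in [3], [4]. Cihan [5] and Sharf and Zelazo [6] build sparse networks with a desired clustering, but start from scratch. Closest to our problem, Leifer et al. [7] give an integer program that adds the fewest edges to an undirected graph so that some partition with a given number of cells is equitable. We know of no earlier worst-case analysis of link addition with a free partition.

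When removals are allowed, the problem belongs to graph regularity. Szemerédi's lemma [8] gives a bounded number of cells in which most agents have nearly the right number of neighbors. Lower bounds of tower type on the number of cells are due to Gowers [9], Conlon and Fox [10], and Fox and Lovász [11]. Garbe and Hladký [12] prove such a bound when only degrees are constrained.

In all these settings, a large enough constant number of cells makes the relative error small. We show that this fails for link addition. One agent with too many neighbors forces new links on its whole cell, and such agents cannot always be avoided.

### B. Statement of contribution

Our results are the following:

1. networks on which every partition into at most $N/\log^{(s)}N$ cells, none larger than $N/2$, needs $\Omega(N^2/\sqrt s)$ added links to become an EEP, provided the $s$-fold logarithm $\log^{(s)}N$ exceeds an absolute constant (Theorem IV.3);
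2. an assignment to equal cells that meets the worst-case lower bound within a factor $O(\log(2\Delta))$, and hence the exact condition for a subquadratic layer (Lemma V.2 and Theorem V.3);
3. a comparison with layers that also remove links, by the standard regularity argument (Theorem VI.1).

The preparatory Lemma IV.1 combines the nested blocks of [9], the stopped random walk and use of singular values of [11], and the pairing of fine with coarse blocks of [12]. Sparse random levels also occur in [10]. The main new steps are the covering argument of Lemma IV.2 and the tree-shaped assignment of Lemma V.2, which we analyze by chaining [13].

Sec. II fixes notation and Sec. III states the problem. Secs. IV and V prove the lower and upper bounds. Sec. VI treats removals, and Sec. VII concludes.

## II. Preliminaries

Logarithms are binary, except for $\ln$. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$. Then $\log^*x$ is the least $i$ with $\mathrm{tow}(i)\ge x$. All implied constants are absolute.

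### A. Matrix analysis and probability

For $N\times N$ matrices, let $\langle X,Y\rangle=N^{-2}\sum_{i,j}X(i,j)Y(i,j)$ and $\|X\|^2=\langle X,X\rangle$. Let $\sigma(X)$ be the largest singular value of $X$ divided by $N$. If $T$ has entries in $[-1,1]$, duality of the spectral and trace norms gives

$$|\langle X,T\rangle|\le\sigma(X)\sqrt{\operatorname{rank}T}.\tag{1}$$

Taking the trace of $(XX^T)^2$ gives

$$\sigma(X)^4\le \frac1{N^2}\sum_{i,i'}\Big(\frac1N\sum_jX(i,j)X(i',j)\Big)^2.\tag{2}$$

**Lemma II.1** (Hoeffding; see [13, Ch. 2]). *Let $Y=\sum_lw_lX_l$, where the $X_l$ are independent and centered, and each ranges in an interval of length one. Then $\Pr[Y\ge x]\le\exp(-2x^2/\sum_lw_l^2)$ for $x>0$. The maximum of $g$ such sums with the same weights, however dependent, has expectation at most $(\frac12\ln g\sum_lw_l^2)^{1/2}$.*

### B. Graphs and equitable partitions

Digraphs have agents $1,\dots,N$, unit weights and no loops. The adjacency matrix has $A(i,j)=1$ if $i$ receives a link from $j$. An undirected graph is a digraph with symmetric $A$. A digraph is *rooted* if some agent has a path to every other agent.

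For a partition $\pi=\{C_1,\dots,C_Q\}$, let $C(i)$ be the cell of $i$ and let $d_{il}=\sum_{j\in C_l}A(i,j)$. The partition is an EEP if, for all $k\ne l$, the number $d_{il}$ takes one value $b_{kl}$ on $i\in C_k$. It is *equitable* if this also holds for $k=l$.

Let $P_H$ be the orthogonal projection that averages a vector over each cell. Put $D(i,j)=1$ if $C(i)\ne C(j)$ and $D(i,j)=0$ otherwise. With $\circ$ denoting the entrywise product, define

$$\Phi(X)=D\circ\big((I-P_H)XP_H\big).$$

Then $\pi$ is an EEP exactly when $\Phi(A)=0$. The map $\Phi$ is self-adjoint and at most doubles the largest absolute entry. It also at most doubles $\sigma$, since the block-diagonal part of a matrix has no larger spectral norm than the matrix. By (1), for $T$ with entries in $[-1,1]$,

$$|\langle\Phi(X),T\rangle|=|\langle X,\Phi(T)\rangle|\le2\sigma(X)\sqrt{\operatorname{rank}T}.\tag{3}$$

## III. Problem formulation

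*Model.* Let $L$ be the Laplacian of the given digraph $\mathcal G$, and $L^u$ that of the control layer. As in [1], the agents are single integrators, $\dot x=-(L+L^u)x$, or obey

$$\dot x=v,\qquad\dot v=ax+bv-(L+L^u)(k_1x+k_2v),\tag{4}$$

with $(k_1,k_2)\neq(0,0)$. The multi-consensus manifold consists of the states that are constant on each cell. In both models it is invariant exactly when $\pi$ is an EEP of the controlled network.

If links can only be added, each $d_{il}$ must be raised at least to its maximum over the cell of $i$. The smallest layer, constructed in [1, Sec. IV], therefore has size

$$\mathrm{add}(\mathcal G,\pi)=\sum_{k\ne l}\sum_{i\in C_k}\Big(\max_{i'\in C_k}d_{i'l}-d_{il}\Big).\tag{5}$$

*Problem.* For $N=Qn$ with $Q,n\ge2$, estimate

$$F(N,n)=\max_{\mathcal G}\min_\pi\mathrm{add}(\mathcal G,\pi),$$

where $\pi$ ranges over the partitions into cells of size $n$.

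**Remark III.1.** Our lower bounds concern layers that make the manifold invariant, as those of [1] do. Also as in [1], different cells may converge to the same value. Without invariance, single integrators would need at most $N-1$ links, since these suffice to make the digraph rooted.

The next lemma shows that stability has only a linear extra cost.

**Lemma III.2.** *If $\pi$ is an EEP, adding fewer than $N$ links inside the cells makes the manifold exponentially stable. This holds for single integrators, and for (4) with $k_1=k_2=k>2+|a|+2|b|$.*

*Proof:* Choose a hub in each cell and link it to the rest of the cell, where these links are missing. The resulting Laplacian is $L'+L''$, where $L''$ is the Laplacian of these stars and $L'$ that of all other links. Both preserve the cell-constant vectors. Modulo those vectors, $L''$ is the identity and the eigenvalues of $L'$ have nonnegative real part. Every transverse eigenvalue $\lambda$ thus has $\operatorname{Re}\lambda\ge1$, which settles the first case.

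The transverse modes of (4) solve $p^2-bp-a+k\lambda(p+1)=0$. If $\operatorname{Re}p\ge0$, then

$$k\le k\operatorname{Re}\lambda=\operatorname{Re}\Big(1+b-p-\frac{1+b-a}{p+1}\Big)\le2+|a|+2|b|,$$

a contradiction. $\square$

*Example 1.* Let $N=n^2$. Suppose that $n$ agents receive links from everybody, and the others from nobody. Placing one of these $n$ agents in each cell costs $(N-n)^2$ links. Placing them all in one cell costs nothing.

## IV. Networks that are costly for every choice of clusters

### A. Nested blocks

Throughout this section, $K$ is a sufficiently large absolute constant. Fix $s\ge1$ and $N$ with $\log^{(s)}N\ge K$. Let $r\ge s+1$ be the largest integer with $\log^{(r-1)}N\ge K$, and put $z_t=\log^{(r-t)}N$ for $1\le t\le r$. Thus

$$K\le z_1<2^K,\qquad z_{t+1}=2^{z_t},\qquad z_r=N.$$

Let $m_0=1$, and let $m_t$ be the largest power of two not exceeding $\min\{z_t^8,N\}$. For $1\le t<r$,

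$$z_t^8/2\le m_t\le z_t^8,\qquad2^{z_t-1}\le m_{t+1}\le2^{8z_t}.\tag{6}$$

The *$t$-blocks* are the level sets of $\beta_t(i)=\lceil im_t/N\rceil$. They are nested. A $t$-block has at most $2N/m_t$ agents, and an $r$-block has at most two.

Given $\pi$, let $\rho_t(i)$ be the fraction of $C(i)$ that lies in the $t$-block of $i$, and put

$$q_t=1-\frac1N\sum_i\rho_t(i).$$

For $t>s$, put $\theta_t=\sqrt{z_{t-s}}$. Call agent $i$ *$t$-heavy* if $\rho_t(i)\ge1/\theta_t$, and let $\nu_t$ be the fraction of $t$-heavy agents. Finally, set

$$t_*=\min\{r,2s+1\},\qquad R=m_1\lceil\sqrt{t_*}\,\rceil.$$

Then $R=O(\sqrt s)$ and $R\le z_s^9\le(\log N)^9$.

We first show that, in a partition of low cost, most agents are $t_*$-heavy. Since the cells are large on average, few agents are $r$-heavy. We then show that the level at which this changes forces quadratically many links.

### B. Dense levels

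**Lemma IV.1.** *There is a symmetric binary matrix $A^0$, with at most $N^2/50$ ones, that has the following property. Suppose that $\pi$ has no cell larger than $N/2$ and is an EEP of a digraph whose adjacency matrix $A'$ differs from $A^0$ in at most $10^{-6}N^2/R$ entries. Then $q_{t_*}\le1/8$.*

*Proof:* *Construction.* For $1\le t<t_*$, let $Z_t(i,j)=\xi_t(\beta_{t+1}(i),\beta_t(j))$, where all the values $\xi_t(\cdot,\cdot)$ are independent fair signs. Define

$$M_t(i,j)=\begin{cases}Z_t(i,j)&\text{if }\big|\sum_{1\le u<t}M_u(i,j)\big|<R,\\0&\text{otherwise,}\end{cases}$$

and put $M=\sum_{1\le t<t_*}M_t$. The entries of $M$ lie in $[-R,R]$, and $M_t(i,j)=0$ implies $|M(i,j)|=R$. The entry $M_t(i,j)$ depends only on $\beta_{t+1}(i)$ and $\beta_t(j)$, so $\operatorname{rank}M_t\le m_t$. Whether it vanishes depends only on $\beta_t(i)$ and $\beta_{t-1}(j)$.

We fix signs for which:

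- (a) $|N^{-1}\sum_jZ_t(i,j)Z_t(i',j)|\le1/z_t$ whenever $\beta_{t+1}(i)\ne\beta_{t+1}(i')$;
- (b) at most a fraction $4/m_1^2$ of the entries of $M$ equal $\pm R$.

Such signs exist. By Lemma II.1 and (6), (a) fails with probability at most $\sum_t2^{16z_t+1}e^{-z_t^6/8}<1/4$. Since $\mathbb E\,M(i,j)^2\le t_*$, Markov's inequality shows that (b) fails with probability at most $1/4$.

Let $w_i=\beta_1(i)/m_1$ and $M_0=w\mathbf1^T$, and define

$$W=10^{-3}\Big(2\cdot\mathbf1\mathbf1^T+M_0+M_0^T+\frac{M+M^T}R\Big).$$

Its entries lie in $[0,0.006]$. Draw a symmetric binary matrix $A^0$ with mean $W$ and independent entries on and above the diagonal. In the expansion of (2) for $A^0-W$, the terms with four distinct indices have mean zero. Hence $\mathbb E\,\sigma(A^0-W)^4\le6/N$. By Markov's inequality, some outcome has both at most $N^2/50$ ones and $\sigma(A^0-W)\le2N^{-1/4}$.

*Interaction between levels.* By (a) and (2), $\sigma(Z_t)^4\le z_t^{-2}+2/m_{t+1}$, so $\sigma(Z_t)\le2z_t^{-1/2}$. On the columns of one $(t-1)$-block, $M_t$ is $Z_t$ with some rows set to zero. Therefore $\sigma(M_t)\le2m_{t-1}z_t^{-1/2}$.

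Put $\varepsilon_t=4m_{t-1}^{3/2}z_t^{-1/2}$. Since $m_{t-1}\le(\log z_t)^8$, we have $\sum_tt\varepsilon_t\le1/200$. For distinct $u,t\ge1$, apply (3) with the lower level in the role of $T$. This gives

$$|\langle\Phi(M_u+M_u^T),M_t\rangle|\le2\varepsilon_{\max\{u,t\}}.\tag{7}$$

Now let $T$ have entries in $[-1,1]$ and rank at most $(\log N)^8$. As $\Phi(A')=0$,

$$\begin{aligned}|\langle\Phi(W),T\rangle|&\le|\langle\Phi(W-A^0),T\rangle|+|\langle A^0-A',\Phi(T)\rangle|\\&\le4N^{-1/4}(\log N)^4+2\cdot10^{-6}/R\le10^{-5}/R.\end{aligned}$$

The map $\Phi$ annihilates matrices with equal rows. Consequently,

$$\big|R\langle\Phi(M_0),T\rangle+\langle\Phi(M+M^T),T\rangle\big|\le0.01.\tag{8}$$

*The first level.* Let $i,j$ be independent uniform agents. Choose $i'$ uniformly in $C(i)$ and, independently, $j'$ uniformly in $C(j)$. Then $q_t=\Pr[\beta_t(i)\ne\beta_t(i')]$.

Let $\delta$ be the mean absolute entry of $\Phi(M_0)$. The matrix $T(i,j)=\operatorname{sign}(w_i-(P_Hw)_i)$ has rank at most one and satisfies $\langle\Phi(M_0),T\rangle=\delta$. By (8) and (3),

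$$R\delta\le0.01+2\sum_t\varepsilon_t\le0.02.\tag{9}$$

As no cell exceeds $N/2$,

$$\delta\ge\tfrac12\mathbb E|w_i-(P_Hw)_i|\ge\tfrac14\mathbb E|w_i-w_{i'}|\ge\frac{q_1}{4m_1}.$$

Hence $q_1\le0.08$.

*The later levels.* Suppose that $q_{t_*}>1/8$, and choose $1\le t<t_*$ with $q_t\le1/8<q_{t+1}$. Taking $T=M_t$ in (8), and using (7) and (9), gives

$$\langle\Phi(M_t),M_t\rangle+\langle\Phi(M_t^T),M_t\rangle\le0.04.\tag{10}$$

By the symmetry between $i$ and $i'$, the first term is the expectation of

$$\tfrac12D(i,j)\big(M_t(i,j')-M_t(i',j')\big)\big(M_t(i,j)-M_t(i',j)\big).$$

Consider the independent events $\mathcal E_1=\{\beta_{t+1}(i)\ne\beta_{t+1}(i')\}$ and $\mathcal E_2=\{\beta_t(j)\ne\beta_t(j')\}$. The displayed quantity vanishes outside $\mathcal E_1$ and is at least $-2$ on $\mathcal E_1\cap\mathcal E_2$. On $\mathcal E_1\setminus\mathcal E_2$ it is nonnegative. It equals $2$ there if $D(i,j)=1$, $Z_t(i,j)\ne Z_t(i',j)$, and neither $M_t(i,j)$ nor $M_t(i',j)$ vanishes.

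By (a), the probability that $\mathcal E_1$ occurs and the two signs differ is at least $q_{t+1}(1-1/z_t)/2$. By (b), one of the two entries vanishes with probability at most $8/m_1^2$. Given $j$, the probability that $D(i,j)=0$ and $\mathcal E_2$ fails is $\rho_t(j)|C(j)|/N\le2/m_t$. Thus

$$\langle\Phi(M_t),M_t\rangle\ge q_{t+1}\Big(1-\frac1{z_t}-4q_t\Big)-\frac{16}{m_1^2}-\frac4{m_t}\ge0.05.\tag{11}$$

For the second term of (10), note that $M_t^TP_H$ has at most $m_t$ distinct rows, and the rows of $P_HM_t^TP_H$ are convex combinations of them. The rows of $M_t$ have at most $m_t$ zero patterns. Replace row $i$ of $D$ by ones whenever $|C(i)|\le N/m_t$. This changes the term by at most $2/m_t$ and leaves $D$ with at most $m_t$ distinct rows. Taking entrywise products, we obtain a set $\mathcal F$ of at most $m_t^3$ vectors in $[-1,1]^N$ such that

$$|\langle\Phi(M_t^T),M_t\rangle|\le\frac2{m_t}+2\,\mathbb E_i\max_{f\in\mathcal F}\Big|\frac1N\sum_jZ_t(i,j)f_j\Big|.$$

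Fix $f$, and suppose that the inner absolute value exceeds $\sqrt{2/z_t}$ on $k\ge1$ different $(t+1)$-blocks. Add one row from each, with suitable signs. Cauchy–Schwarz and (a) give $k\sqrt{2/z_t}<\sqrt{k+k^2/z_t}$, so $k<z_t$. Hence

$$|\langle\Phi(M_t^T),M_t\rangle|\le\frac2{m_t}+2\sqrt{\frac2{z_t}}+\frac{4m_t^3z_t}{m_{t+1}}\le0.005.$$

Together with (11), this contradicts (10). $\square$

### C. Sparse levels

**Lemma IV.2.** *For $s<t<r$ there is a binary matrix $S_t$, with at most $2N^2/\theta_t$ ones, that has the following property. Suppose that a digraph contains the link from $j$ to $i$ whenever $S_t(i,j)=1$ and $i\notin\{1,2,j\}$. If it has an EEP with $\nu_t\ge1/2>\nu_{t+1}$, then it has at least $N^2/25$ links.*

*Proof:* Put $\theta=\theta_t$, $\kappa=\lceil8\theta^\theta\rceil$ and $h=\lceil z_t^3\rceil$. Since $\theta_{t+1}=2^{\theta^2/2}$ and $s\ge1$,

$$\theta^2\le\kappa\le\theta_{t+1}/8\le z_t.$$

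*Construction.* Let $S_t(i,j)=\zeta(\beta_{t+1}(i),\beta_t(j))$, where the values of $\zeta$ are independent Bernoulli variables with mean $1/\theta$. A set $X$ of $(t+1)$-blocks *covers* a set $Y$ of $t$-blocks if some $x\in X$ has $\zeta(x,y)=1$ for all $y\in Y$. For $|X|=\kappa$ and $|Y|\le\theta$, this fails with probability at most $(1-\theta^{-\theta})^\kappa\le2^{-8}$.

An *obstruction* consists of disjoint sets $X_1,\dots,X_h$ of size $\kappa$ and disjoint nonempty sets $Y_1,\dots,Y_h$ of size at most $\theta$, such that covering fails for at least $h^2/4$ of the pairs. For fixed sets, the $h^2$ covering events are independent. The sets therefore form an obstruction with probability at most $2^{h^2}2^{-2h^2}$.

There are at most $m_{t+1}^{2h\kappa}\le2^{16hz_t^2}$ choices of sets, so an obstruction exists with probability below $1/4$. Using Markov's inequality, fix $\zeta$ with no obstruction and with at most $2N^2/\theta$ ones in $S_t$.

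*Many cells cover many others.* Let $U$ be the set of $t$-heavy agents, so that $|U|\ge N/2$. For a cell $C$, let $X(C)$ be the set of $(t+1)$-blocks meeting $C\setminus\{1,2\}$. Let $Y(C)$ be the set of $t$-blocks containing at least $|C|/\theta$ agents of $C$. Then $|Y(C)|\le\theta$, and these blocks contain $U\cap C$. For every $t$-block $y$,

$$\sum_{C:\,y\in Y(C)}|C|\le\frac{2\theta N}{m_t}.\tag{12}$$

Say that $C$ *serves* $j\in U$ if $X(C)$ covers $Y(C(j))$. Call $C$ *wide* if at least a quarter of its agents are not $(t+1)$-heavy. Since $\nu_{t+1}<1/2$, wide cells contain more than $N/3$ agents. Call a wide cell *bad* if it serves less than half of $U$. We claim that bad cells contain fewer than $N/6$ agents.

Suppose otherwise. We choose $X_1,\dots,X_h$ one at a time. At each step, mark the $(t+1)$-blocks already used and those containing agent 1 or 2. They contain at most $2(h\kappa+2)N/m_{t+1}\le N/48$ agents. Some bad cell $C$ thus has at most an eighth of its agents in marked blocks.

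At least an eighth of the agents of $C$ are then unmarked and not $(t+1)$-heavy. Each of their blocks holds less than a fraction $1/\theta_{t+1}$ of $C$. They therefore occupy more than $\theta_{t+1}/8\ge\kappa$ blocks, and we take $\kappa$ of these as the next set.

Each chosen set fails to cover $Y(C(j))$ for more than half of the agents $j\in U$. By averaging, there are at least $|U|/3\ge N/6$ agents $j\in U$ for which at least $h/4$ of the chosen sets fail. From their sets $Y(C(j))$ we can greedily select $h$ disjoint ones. Indeed, by (12), earlier selections exclude at most $2h\theta^2N/m_t<N/6$ agents. This gives an obstruction and proves the claim.

*Counting links.* Cells of total size at least $N/6$ therefore serve at least $N/4$ agents each. Let $C$ be one of them. If $C$ serves an agent of a cell $C'\ne C$, then some agent of $C$ receives links from all of $U\cap C'$. Because the partition is an EEP, every agent of $C$ receives at least $|U\cap C'|$ links from $C'$.

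Also, $|U\cap C|\le2\theta N/m_t$. Every agent of $C$ thus has in-degree at least $N/4-2\theta N/m_t$. Summing over these cells gives at least $N^2/25$ links. $\square$

### D. Lower bounds

**Theorem IV.3.** *There are absolute constants $c,K>0$ such that, for $s\ge1$ and $\log^{(s)}N\ge K$, some network $\mathcal G$ on $N$ agents satisfies*

$$\mathrm{add}(\mathcal G,\pi)\ge\frac{cN^2}{\sqrt s}$$

*for every partition $\pi$ into at most $N/\log^{(s)}N$ cells, none larger than $N/2$. The network can be chosen undirected. Alternatively, it can be chosen weakly connected and not rooted, as assumed in [1].*

*Proof:* For the undirected network, take the union of the links of $A^0$ and of all $S_t$ and $S_t^T$ with $t_*\le t<r$, and delete loops. For the second network, also delete all links into agents 1 and 2, and link both to every remaining agent.

Either adjacency matrix differs from $A^0$ in at most

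$$5N+\sum_{t_*\le t<r}\frac{4N^2}{\theta_t}\le13N^22^{-z_s/2}\le\frac{10^{-6}N^2}{2R}$$

entries. Here we used that a nonempty sum starts at $\theta_{2s+1}=2^{z_s/2}$, that $N\ge2^{z_s}$, and that $R\le z_s^9$.

Suppose that adding at most $10^{-6}N^2/(2R)$ links makes $\pi$ an EEP. Lemma IV.1 gives

$$7/8\le1-q_{t_*}\le\nu_{t_*}+1/\theta_{t_*},$$

so $\nu_{t_*}\ge1/2$.

On the other hand, an $r$-heavy agent lies in a cell of size at most $2\theta_r$. There are at most $N/\theta_r^2$ cells, so $\nu_r\le2/\theta_r<1/2$. Hence $\nu_t\ge1/2>\nu_{t+1}$ for some $t_*\le t<r$.

By Lemma IV.2, the controlled network has at least $N^2/25$ links. But it has at most $(1/50+10^{-6})N^2$. This contradiction and $R=O(\sqrt s)$ prove the theorem. $\square$

**Remark IV.4.** If $\pi$ must become equitable, as in [7], the restriction on the largest cell can be dropped. The proof of Lemma IV.1 then applies with $D=\mathbf1\mathbf1^T$ and does not use that restriction. Thus, for large $N$, some undirected graph needs $\Omega(N^2)$ new edges before it has any equitable partition with at most $N/\log N$ cells.

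Small cells meet a different obstacle, which is sampling noise.

**Lemma IV.5.** *For large $N$ and $2\le n\le N^{1/4}$ dividing $N$, $F(N,n)=\Omega(N^2\sqrt{\log n/n})$.*

*Proof:* Include each link independently with probability $1/2$, and fix $\pi$. Divide the term of (5) for each ordered pair $(k,l)$ by $n^2$. This gives $Q(Q-1)$ independent variables in $[0,1]$.

Their common mean is at least $c_0\sqrt{\log n/n}$ for an absolute $c_0>0$. For bounded $n$, this holds because the mean is positive. For large $n$, the Berry–Esseen theorem shows that each $d_{il}$ exceeds $n/2+\frac14\sqrt{n\ln n}$ with probability at least $n^{-1/4}$. The maximum over a cell then does so with probability at least $1-\exp(-n^{3/4})$.

By Lemma II.1, the sum falls below half its mean with probability at most $\exp(-c_0^2Q(Q-1)/(2n))=\exp(-\Omega(N^{5/4}))$. A union bound over at most $N^N$ partitions completes the proof. $\square$

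## V. Control with freely chosen clusters

### A. Controller design

Lemma IV.2 penalizes cells that spread abruptly from few blocks to very many. We now build cells that spread gradually. The blocks come from the usual refinement by neighbor densities.

**Lemma V.1.** *For every adjacency matrix $A$ there are nested partitions $\mathcal P_0,\mathcal P_1,\dots$, with averaging projections $E_t$ and $p_t\le\mathrm{tow}(t+4)$ blocks, that have the following property. Rows of $AE_t$ in the same block of $\mathcal P_{t+1}$ differ by at most $2^{-t}$ in each entry. Moreover, the numbers*

$$u_t=\|(E_{t+1}-E_t)A\|,\qquad v_t=\|A(E_t-E_{t-1})\|$$

*satisfy $\sum_tu_t^2\le1$ and $\sum_tv_t^2\le1$.*

*Proof:* Start from one block. To form $\mathcal P_{t+1}$, divide $[0,1]$ into $2^t$ equal intervals, and split each block according to the intervals containing the $p_t$ values in a row of $AE_t$. Then $p_{t+1}\le2^{(t+1)p_t}$.

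Put $y=\mathrm{tow}(t+4)$, so that $t+1\le y^{1/4}$. If $p_t^4\le y$, then $p_{t+1}^4\le2^{4\sqrt y}\le2^y$. This proves the size bound by induction. The last claim holds because the projections $E_{t+1}-E_t$ are mutually orthogonal and $\|A\|\le1$. $\square$

**Lemma V.2.** *Let $N=Qn$ with $Q,n\ge2$, and let $\Delta=1+\log^*N-\log^*n$. Every digraph has a partition into cells of size $n$ with*

$$\mathrm{add}(\mathcal G,\pi)=O\bigg(N^2\Big(\sqrt{\frac{\log n}n}+\frac{\log(2\Delta)}{\sqrt\Delta}\Big)\bigg).$$

*Proof:* We may assume that $\Delta$ is large, since (5) is at most $N^2$.

*Parameters.* Put $J_0=\lceil2\log\Delta\rceil$, and define

$$g_j=2^j\quad(0\le j\le J_0),\qquad g_{j+1}=2^{\lceil\sqrt{g_j}\rceil}\quad(j\ge J_0).$$

For $j\ge J_0$ we have $g_{j+1}^{1/4}\ge2^{g_j^{1/4}}$. The largest index $J$ with $g_J<n$ therefore satisfies $J\le J_0+\log^*n$.

By Lemma V.1, Cauchy–Schwarz and averaging, some integer $\tau\in[\Delta/4,\Delta/2]$ has

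$$u_\tau+\sum_{j=1}^{J_0}v_{\tau+j}=O(J_0/\sqrt\Delta).\tag{13}$$

For large $\Delta$, both $\tau+J+4$ and $\log^*n$ are at most $\log^*N-2$. Hence

$$p_{\tau+J}\le\log N,\qquad n\le\log N.\tag{14}$$

*A random cell.* At depth $j\le J$, group the positions $\alpha\in\{1,\dots,n\}$ by the value of $\lceil\alpha g_j/n\rceil$. The groups form a tree, and a group at depth $j$ holds at most a fraction $2/g_j$ of the positions.

Give the root a random block of $\mathcal P_\tau$. Independently, give each group at depth $j$ a random block of $\mathcal P_{\tau+j}$ inside the block of its parent. All probabilities are proportional to block sizes. Finally, give each position $\alpha$ an independent uniform agent $x_\alpha$ from its depth-$J$ block. Each $x_\alpha$ is uniform among all agents. For now, repetitions are allowed.

*The cost of a pair of cells.* Let $y$ be an independent copy of $x$, and define the subadditive functional

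$$\mu(X)=\mathbb E\max_\alpha\frac1n\sum_{\alpha'}X(x_\alpha,y_{\alpha'}).$$

For the pair $(x,y)$, the term of (5) divided by $n^2$ lies in $[0,1]$. Its mean is $\mu(A)-\bar A$, where $\bar A$ is the mean entry of $A$. Write

$$A=E_\tau AE_\tau+\sum_{j=0}^JG_j+A(I-E_{\tau+J}),$$

where $G_0=(I-E_\tau)AE_\tau$ and $G_j=A(E_{\tau+j}-E_{\tau+j-1})$ for $j\ge1$.

The first term is constant on the two root blocks, so $\mu(E_\tau AE_\tau)=\bar A$. For the last term, condition on $x$ and on the depth-$J$ blocks of $y$. Lemma II.1 gives $\mu(A(I-E_{\tau+J}))\le\sqrt{\ln n/(2n)}$.

Put $\tilde G_j=E_{\tau+j+1}G_j$. By Lemma V.1, it differs from $G_j$ by at most $3\cdot2^{-\tau-j}$ in each entry. Its rows are constant on the blocks of $\mathcal P_{\tau+j+1}$. The maximum in $\mu(\tilde G_j)$ can thus be restricted to at most $g_{j+1}$ fixed positions: one per group at depth $j+1$ if $j<J$, and all $n$ positions if $j=J$. Bounding a maximum by the root of the sum of squares gives $\mu(\tilde G_0)\le\sqrt2\,u_\tau$.

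For $j\ge1$, condition on $x$ and on the depth-$(j-1)$ blocks of $y$. Each average in $\mu(\tilde G_j)$ is then a weighted sum of independent centered variables, one per group at depth $j$. Each variable ranges in an interval of length one and has unconditional second moment $\|\tilde G_j\|^2\le v_{\tau+j}^2$. The squared weights sum to at most $2/g_j$. The sum-of-squares bound and Lemma II.1 give

$$\mu(\tilde G_j)\le\min\bigg\{\sqrt{\frac{2g_{j+1}}{g_j}}\,v_{\tau+j},\ \sqrt{\frac{\ln g_{j+1}}{g_j}}\bigg\}.$$

For $j<J_0$, the first bound is $2v_{\tau+j}$. For $j\ge J_0$, the second is at most $g_j^{-1/4}$, and these terms sum to at most $2/\sqrt\Delta$. With (13), we obtain

$$\mu(A)-\bar A=O\Big(\sqrt{\frac{\log n}n}+\frac{\log\Delta}{\sqrt\Delta}\Big).\tag{15}$$

*From random cells to a partition.* Draw the blocks of $Q$ independent random cells, and let each position request its depth-$J$ block. Within each block, take a uniformly random maximum matching between requests and agents. Assign the unused agents arbitrarily to the unmatched positions. This yields a partition into cells of size $n$.

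The number of requests for a block $B$ has mean $|B|$ and variance at most $n|B|$. Writing $p=p_{\tau+J}$, the expected number of unmatched requests is at most $\sum_B\sqrt{n|B|}\le\sqrt{npN}$. By symmetry, a given cell has an unmatched request with probability at most $\sqrt{n^3p/N}$.

Given their requests, two fully matched cells have the law of $(x,y)$ conditioned on those requests and on having no repetition. Two fixed positions of $(x,y)$ receive the same agent with probability at most $p/N$, so a repetition has probability at most $2n^2p/N$.

Conditioning on an event raises the mean of a $[0,1]$ variable by at most the probability that the event fails. The expected normalized cost of each pair of cells therefore exceeds $\mu(A)-\bar A$ by at most

$$2\sqrt{n^3p/N}+2n^2p/N.$$

By (14), this is $O((\log N)^2/\sqrt N)$, which is absorbed in (15). Summing over pairs completes the proof. $\square$

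We can now state the main result.

**Theorem V.3.** *There are absolute constants $c_1,c_2,N_0>0$ such that, for $N\ge N_0$ and every divisor $n$ of $N$ with $2\le n\le N/2$,*

$$c_1\Big(\sqrt{\frac{\log n}n}+\frac1{\sqrt\Delta}\Big)\le\frac{F(N,n)}{N^2}\le c_2\Big(\sqrt{\frac{\log n}n}+\frac{\log(2\Delta)}{\sqrt\Delta}\Big),$$

*where $\Delta=1+\log^*N-\log^*n$. In particular, as $N\to\infty$, $F(N,n)=o(N^2)$ if and only if $n\to\infty$ and $\log^*N-\log^*n\to\infty$.*

*Proof:* The upper bound is Lemma V.2. If $n<2^{2^K}$, Lemma IV.5 already gives $F(N,n)=\Omega(N^2)$. Otherwise,

$$K\le\mathrm{tow}(\log^*n-2)<\log^{(\Delta)}N\le\mathrm{tow}(\log^*n-1)<n.$$

Theorem IV.3 with $s=\Delta$ then gives $F(N,n)\ge cN^2/\sqrt\Delta$. The other term follows from Lemma IV.5 when $n\le N^{1/4}$. When $n>N^{1/4}$, we have $\Delta\le2$ and the bound just obtained is already quadratic. $\square$

By Lemma III.2, the same bounds hold if the manifold must also be exponentially stable, with the gains chosen as in that lemma.

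### B. Examples

*Example 2.* The worst-case cost is $\Theta(N^2)$ for clusters of two agents. It is also $\Theta(N^2)$ for clusters whose size is of order $\log\log N$ or $\sqrt N$.

*Example 3.* For clusters whose size is of order $\log^*N$, the cost is $O(N^2\log\log^*N/\sqrt{\log^*N})$. The cost therefore falls and then rises again as the clusters grow.

## VI. Extension to signed Laplacians

A signed layer may also remove links [1, Sec. VI]. An exceptional agent can then be corrected without changing the rest of its cell, and a single level of Lemma V.1 suffices.

**Theorem VI.1.** *Let $N=Qn$ with $Q,n\ge2$. Every digraph has a partition into cells of size $n$ that becomes an EEP of a weakly connected digraph after*

$$O\bigg(N^2\Big(\frac1{\sqrt n}+\frac1{\sqrt{\log^*Q}}\Big)\bigg)$$

*additions and removals of directed links.*

*Proof:* Put $\ell=\log^*Q$. If $\ell$ is bounded, complete the digraph. Otherwise choose $t\in[\ell/4,\ell/2]$ with $u_t=O(\ell^{-1/2})$. Then $p_t\le\log Q$ and $\|(I-E_t)AE_t\|\le u_t+2^{-t}$.

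Cut each block of $\mathcal P_t$ uniformly at random into cells of size $n$ and a smaller remainder. Group the remainders into fewer than $p_t$ further cells. For pairs involving one of these cells, set $b_{kl}=n$. This costs at most $2p_tN^2/Q$ changes.

For every other pair, choose $b_{kl}\in\{1,\dots,n\}$ within one of $n$ times the value of $E_tAE_t$ on $C_k\times C_l$. Agent $i\in C_k$ needs $|d_{il}-b_{kl}|$ changes. For fixed $i$ and $l$, the count $d_{il}$ is hypergeometric. Its variance is at most $n/4$, and its mean is $n(AE_t)(i,j)$ for any $j$ in the block containing $C_l$. By the triangle inequality, the expected number of changes for these pairs is at most

$$NQ\big(\sqrt n/2+1\big)+N^2\|(I-E_t)AE_t\|.$$

Finally, add the stars of Lemma III.2. They connect each cell internally, and all $b_{kl}$ are positive, so the digraph is weakly connected. $\square$

*Example 4.* For $n=Q=\sqrt N$, signed layers need only $o(N^2)$ changes on every digraph. On the networks of Theorem IV.3 with $s=1$, additions alone need $\Omega(N^2)$ links under every assignment.

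## VII. Conclusions

We have determined when the freedom to choose equal clusters makes the link-addition layer of [1] subquadratic on every network. This happens exactly when the cluster size grows, but more slowly than every fixed iterate of the logarithm. For larger clusters, the freedom saves at most a constant factor in the worst case. Allowing removals lifts this obstacle once the number of clusters grows.

The results are asymptotic. We have not optimized the constants, and the one in Theorem IV.3 is very small. The factor $\log(2\Delta)$ between the two bounds of Theorem V.3 remains open.
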